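\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\He}{\mathsf{H}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mL}{\bm{\Lambda}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
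\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\wrec}{\mathbf{w}_{\mathrm{rec}}}
\newcommand{\Iz}{\mathcal{I}_{0}}

\begin{document}

\title{Worst-Case and Covariance-Reconstruction Beamforming: A Short Proof of Equivalence and of the Closed-Form Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust adaptive beamforming (RAB) can be based on a worst-case constraint or on covariance reconstruction. Zhao, Zhou, Pu, and Palomar recently proved that the two designs form a primal-dual pair. They also solved the common cone program in closed form, with exact conditions for existence and uniqueness. Their proofs use strong duality, a reduction to real variables, and the nonsmooth Karush-Kuhn-Tucker (KKT) theorem. We obtain both results without these tools. Splitting the steering vector into two parts and completing one square writes the output power as a constant plus three nonnegative terms. The equivalence then takes one directional derivative, and the closed-form solution takes three explicit splittings. Uniqueness and non-attainment are read from the equality case of the Cauchy--Schwarz inequality. The same argument allows the covariance and uncertainty matrices to be rank deficient together, provided their null spaces meet only at the origin, and it evaluates the infimum when no optimal solution exists.
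\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} beamformers suppress whatever does not match the assumed steering vector. When that vector is inaccurate, the minimum variance distortionless response (MVDR) beamformer \cite{capon} suppresses the desired signal as well. Robust adaptive beamforming (RAB) seeks to prevent this, and diagonal loading \cite{cox} was an early way of doing so.

Two optimization-based designs came later. Vorobyov, Gershman, and Luo \cite{vorobyov} and Lorenz and Boyd \cite{lorenz} impose at least unit gain over a ball or an ellipsoid of steering vectors. Gu and Leshem \cite{gu} reconstruct the interference-plus-noise covariance matrix, correct the steering vector by a quadratic program, and apply the MVDR formula to the result.

Zhao, Zhou, Pu, and Palomar \cite{zhao} joined these designs in two theorems. The first states that the reconstruction-based beamformer is the worst-case beamformer for a particular flat ellipsoid. The second solves the worst-case problem and classifies it into five cases, one of which is feasible but has no optimal solution. The proofs occupy six lemmas and seven appendices.

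The ideas needed to shorten them have a long history. That a robust filter is matched to a least favorable signal is classical \cite{poor,verdu}, and is a form of minimum-norm duality \cite{luenberger}. Kim et al.\ \cite{kim} and Kim and Boyd \cite{kimboyd} developed this principle for general convex uncertainty sets. Li, Stoica, and Wang \cite{li} showed that the MVDR weights of their estimated steering vector solve the worst-case cone program, and their verification is the closest antecedent of Lemma~\ref{lem:split} below. These beamforming results assume an invertible covariance matrix, so they do not reach the degenerate cases of \cite{zhao}. We put the verification in a form that involves no matrix inverse, and show that its equality conditions settle those cases too.

This paper contributes the following.
\begin{itemize}
\item We prove the equivalence theorem of \cite{zhao}, including the absence of a duality gap, from one algebraic identity. No duality or minimax theorem is invoked.
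\item We prove the closed-form theorem of \cite{zhao}, with all its existence and uniqueness claims, from the same identity. Phase alignment, subgradients, and constraint qualifications are not needed.
\item With no further argument, we replace the two rank regimes of \cite{zhao} by one weaker hypothesis and obtain the value of the unattained infimum.
\end{itemize}
Apart from the last item, the statements, thresholds, and solution formulas are those of \cite{zhao}. What we offer is their proof.

Section~\ref{sec:model} recalls the two problems and outlines the earlier proofs. Section~\ref{sec:connection} introduces the identity and treats the equivalence. Section~\ref{sec:closed} treats the closed-form solution, Section~\ref{sec:insight} interprets it, and Section~\ref{sec:conclusion} closes the paper. The appendices contain complete proofs and rely on no result from the references.

As for notation, vectors and matrices are set in bold, $(\cdot)^{\He}$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. For $\mR\succeq\zero$ we write $\|\vw\|_{\mR}^{2}=\vw^{\He}\mR\vw$. The product $\odot$ and the functions $|\cdot|$, $\arg$, and $\exp$ act entrywise, with $\arg0=0$. For a diagonal matrix $\mL$, the matrix $\mL^{\dagger}$ is obtained by inverting its nonzero entries.

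\section{Signal Model and Existing Proofs\label{sec:model}}

An array of $N$ sensors combines its outputs with a weight vector $\vw\in\mathbb{C}^{N}$. For a covariance matrix $\mR\succeq\zero$ the output power is $\|\vw\|_{\mR}^{2}$, and the response to a steering vector $\va$ is $\vw^{\He}\va$.

\subsection{Worst-Case Formulation}

Let $\mA\in\mathbb{C}^{M\times N}$ and $\varepsilon>0$. Over the ellipsoid $\{\va-\mA^{\He}\vq:\|\vq\|\leq\varepsilon\}$, the smallest real part of the response is
\begin{equation}
g(\vw)=\re[\vw^{\He}\va]-\varepsilon\|\mA\vw\|.
\end{equation}
The worst-case design \cite{vorobyov,lorenz} is
\begin{equation}
\begin{aligned}
&\underset{\vw\in\mathbb{C}^{N}}{\mathsf{minimize}} && \|\vw\|_{\mR}^{2}\\
&\mathsf{subject\ to} && g(\vw)\geq1,\quad\im[\vw^{\He}\va]=0.
\end{aligned}
\label{eq:wc}
\end{equation}
We denote its infimum by $p^{\star}$.

\subsection{Reconstruction-Based Formulation}

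Here $\mR\succ\zero$ is the reconstructed interference-plus-noise covariance matrix and $\va_{0}\neq\zero$ is the nominal steering vector. The corrected steering vector of \cite{gu} solves
\begin{equation}
\begin{aligned}
&\underset{\vs\in\mathbb{C}^{N}}{\mathsf{minimize}} && \vs^{\He}\mR^{-1}\vs\\
&\mathsf{subject\ to} && \va_{0}^{\He}(\vs-\va_{0})=0,\quad\|\vs\|_{\mR}^{2}\leq\|\va_{0}\|_{\mR}^{2}.
\end{aligned}
\label{eq:rec}
\end{equation}
The feasible set is compact, contains $\va_{0}$, and excludes $\zero$. A minimizer $\vs^{\star}$ therefore exists, and the optimal value $\gamma$ is positive. The beamformer is
\begin{equation}
\wrec=\mR^{-1}\vs^{\star}/\gamma.
\end{equation}

\subsection{Earlier Proofs and Their Ingredients}

For the equivalence, \cite{zhao} dualizes \eqref{eq:rec} and optimizes the scale of the dual variable. The resulting fractional program is normalized, its equality constraint is relaxed, and its phase is fixed. Strong duality under Slater's condition then matches the optimizers. One could instead appeal to the minimax theorems of \cite{kim,kimboyd}, but this imports their proofs and still requires a translation from the max-min ratio to \eqref{eq:wc}.

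For the closed form, \cite{zhao} diagonalizes the problem by a separate construction in each rank regime and reduces it to a real problem. All solutions of the subgradient KKT system are then enumerated. Non-existence rests on the necessity of the KKT conditions, and uniqueness on a separate midpoint argument.

We keep two elementary steps of \cite{zhao} in shortened form: recognizing the feasible set of \eqref{eq:rec} as an ellipsoid, and diagonalizing. The identity of the next section replaces the optimization theory.

\section{Connection Between the Two Formulations\label{sec:connection}}

A feasible point of \eqref{eq:wc} has at least unit gain on every vector of the ellipsoid. Its power is thus at least the MVDR power of any one of them. To avoid inverting $\mR$, we write the chosen vector as $2\mR\vx$, where the factor $2$ matches the normalization of \cite{zhao}. Accordingly, call $(\vx,\vq)$ a \emph{splitting} if
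\begin{equation}
\va=2\mR\vx+\mA^{\He}\vq,\qquad\|\vq\|\leq\varepsilon,\qquad\mR\vx\neq\zero.
\label{eq:split}
\end{equation}
To a splitting we attach
\begin{equation}
\mu=\frac{1}{2\|\vx\|_{\mR}^{2}},\qquad\Delta(\vw)=\varepsilon\|\mA\vw\|-\re[\vq^{\He}\mA\vw].
\label{eq:mu}
\end{equation}
The Cauchy--Schwarz inequality gives $\Delta\geq0$, and its equality case gives
\begin{equation}
\Delta(\vw)=0\iff\mA\vw=\zero\ \text{ or }\ \vq=\varepsilon\frac{\mA\vw}{\|\mA\vw\|}.
\label{eq:cs}
\end{equation}
The splitting is \emph{tight} if $\Delta(\vx)=0$.

\begin{lem}\label{lem:split}
For every splitting and every $\vw\in\mathbb{C}^{N}$,
\begin{equation}
\|\vw\|_{\mR}^{2}=\frac{\mu}{2}+\|\vw-\mu\vx\|_{\mR}^{2}+\mu\big(g(\vw)-1\big)+\mu\Delta(\vw).
\label{eq:id}
\end{equation}
Hence every feasible $\vw$ has $\|\vw\|_{\mR}^{2}\geq\mu/2$, and equality forces
\begin{equation}
\mR\vw=\mu\mR\vx\qquad\text{and}\qquad\Delta(\vw)=0.
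\label{eq:eq}
\end{equation}
If the splitting is tight, then $\mu\vx$ solves \eqref{eq:wc} and $p^{\star}=\mu/2$.
\end{lem}
\begin{IEEEproof}
The computation is in Appendix~\ref{app:split}.
\end{IEEEproof}

The equivalence holds because the minimizer of \eqref{eq:rec} supplies a tight splitting. To state it, let the columns of $\mS\in\mathbb{C}^{N\times(N-1)}$ be a basis of the orthogonal complement of $\va_{0}$. Following \cite{zhao}, put $\bar{\mR}=\mS^{\He}\mR\mS$, $\bar{\va}=\mS^{\He}\mR\va_{0}$, and
\begin{equation}
\begin{gathered}
\mF=\mS\bar{\mR}^{-1/2},\qquad\vf=\va_{0}-\mS\bar{\mR}^{-1}\bar{\va},\\
\varepsilon=\|\bar{\mR}^{-1/2}\bar{\va}\|.
\end{gathered}
\label{eq:par}
\end{equation}

\begin{thm}[{\cite[Theorem~1]{zhao}}]\label{thm:equiv}
Let $\mR\succ\zero$, let $\mF$, $\vf$, and $\varepsilon>0$ be given by \eqref{eq:par}, and take $\va=\vf$ and $\mA=\mF^{\He}$ in \eqref{eq:wc}. Then $\wrec$ is the unique solution of \eqref{eq:wc}, and $p^{\star}=1/\gamma$.

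Moreover, the two problems are a primal-dual pair in the following sense. The constraints of \eqref{eq:rec} can be written as $\vs=\vf-\mF\vq$, $\|\vq\|\leq\varepsilon$. The Lagrange dual with respect to this equality has optimal value $\gamma$, and its unique maximizer is $2\gamma$ times the solution of \eqref{eq:wc}.
\end{thm}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:equiv}.
\end{IEEEproof}

\section{The Closed-Form Solution by Splitting\label{sec:closed}}

We return to problem \eqref{eq:wc} with general data. Let $r=\mathrm{rank}(\mA)$, and assume only that
\begin{equation}
\mR+\mA^{\He}\mA\succ\zero.
\label{eq:hyp}
\end{equation}
This includes both regimes of \cite{zhao}, namely $r=N$, and $r<N$ with $\mR\succ\zero$.

\subsection{Diagonalization}

Whitening the sum in \eqref{eq:hyp}, a standard device for matrix pencils \cite[Sec.~8.7]{golub}, handles every rank at once. Let $\mP$ be the $N\times N$ diagonal projector onto the first $r$ coordinates.

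\begin{lem}\label{lem:diag}
Under \eqref{eq:hyp}, there is an invertible $\mT$ with
\begin{equation}
\mT^{\He}\mA^{\He}\mA\mT=\mP,\qquad\mT^{\He}\mR\mT=\mL=\Diag(\bm{\lambda}).
\label{eq:diag}
\end{equation}
For every such $\mT$ we have $\bm{\lambda}\geq\zero$, and $\lambda_{n}>0$ for $n>r$.
\end{lem}
\begin{IEEEproof}
The construction is in Appendix~\ref{app:diag}.
\end{IEEEproof}

Fix any such $\mT$, and put $\vb=\mT^{\He}\va$ and $\vc=|\vb|$. The substitution $\vw=\mT\vv$ turns \eqref{eq:wc} into the same problem with data $(\mL,\mP,\vb)$ in place of $(\mR,\mA,\va)$. From now on, splittings, $g$, and $\Delta$ refer to these data.

Let $\Iz=\{n:\lambda_{n}=0\}\subseteq\{1,\ldots,r\}$, and let $\vz$ agree with $\vb$ on $\Iz$ and vanish elsewhere. The thresholds and the scalar function of \cite{zhao} are
\begin{equation}
\begin{gathered}
\tau_{0}=\|\vz\|^{2}\ \leq\ \tau_{r}=\|\mP\vb\|^{2},\\
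\phi(k)=\sum_{n=1}^{r}\Big(\frac{c_{n}k}{2\lambda_{n}+k}\Big)^{2},\qquad k>0.
\end{gathered}
\end{equation}

\subsection{Three Splittings}

The equation $\vb=2\mL\vx+\mP\vq$ is satisfied by each of the pairs
\begin{align}
\vx&=(2\mL+k\mP)^{-1}\vb, & \vq&=k\mP\vx,\label{eq:sk}\\
\vx&=\tfrac{1}{2}\mL^{\dagger}(\vb-\mP\vb), & \vq&=\mP\vb,\label{eq:sinf}\\
\vx&=\tfrac{1}{2}\mL^{\dagger}\vb, & \vq&=\vz,\label{eq:s0}
\end{align}
as one checks coordinatewise. The values of $\|\vq\|^{2}$ are $\phi(k)$, $\tau_{r}$, and $\tau_{0}$, respectively. The first pair is diagonal loading at level $k>0$. In the other two, $\vq$ is the limit of the first as $k\to\infty$ and as $k\to0$.

\subsection{Closed-Form Result}

Applying Lemma~\ref{lem:split} to these pairs yields the classification.

\begin{thm}[{\cite[Theorem~2]{zhao}, extended}]\label{thm:closed}
Assume \eqref{eq:hyp} and $\varepsilon>0$, and write $\vw=\mT\vv$. Exactly one of the following cases holds.
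\begin{enumerate}
\item[(i)] $\varepsilon^{2}<\tau_{0}$. Then $p^{\star}=0$ is attained, and the optimal $\vv$ are the feasible vectors supported on $\Iz$. They include $\vu\odot\exp(j\arg\vb)$ for every $\vu\geq\zero$ supported on $\Iz$ with $\vc^{\Tr}\vu\geq\varepsilon\|\vu\|+1$, and such $\vu$ exist.
\item[(ii)] $\tau_{0}<\varepsilon^{2}<\tau_{r}$. Then $\phi(k)=\varepsilon^{2}$ has exactly one root $k>0$, the vector $\vv^{\star}=\mu(2\mL+k\mP)^{-1}\vb$ is optimal, and $p^{\star}=\mu/2$, where
\begin{equation}
\frac{1}{\mu}=\sum_{n\leq r}\frac{2\lambda_{n}c_{n}^{2}}{(2\lambda_{n}+k)^{2}}+\sum_{n>r}\frac{c_{n}^{2}}{2\lambda_{n}}.
\label{eq:muk}
\end{equation}
\item[(iii)] $\varepsilon^{2}\geq\tau_{r}$ and $\mP\vb\neq\vb$. Then the vector with $v_{n}^{\star}=0$ for $n\leq r$ and $v_{n}^{\star}=\mu b_{n}/(2\lambda_{n})$ for $n>r$ is optimal, and $p^{\star}=\mu/2$, where $1/\mu=\sum_{n>r}c_{n}^{2}/(2\lambda_{n})$.
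\item[(iv)] $\varepsilon^{2}\geq\tau_{r}$ and $\mP\vb=\vb$. Then \eqref{eq:wc} is infeasible.
\item[(v)] $\varepsilon^{2}=\tau_{0}<\tau_{r}$. Then \eqref{eq:wc} is feasible, and its infimum $p^{\star}=1/(\vb^{\He}\mL^{\dagger}\vb)$ is not attained.
\end{enumerate}
An optimal solution, if there is one, is unique exactly when $\varepsilon^{2}>\tau_{0}$.
\end{thm}
\begin{IEEEproof}
The cases are verified in Appendix~\ref{app:closed}.
\end{IEEEproof}

\begin{rem}
The formulas of \cite{zhao} result from writing $b_{n}=c_{n}e^{j\arg b_{n}}$, and the condition $\mathcal{I}_{c,+}\neq\emptyset$ used there means $\mP\vb\neq\vb$. In the two regimes of \cite{zhao}, case (iii) forces $r<N$, hence $\mR\succ\zero$ and $\tau_{0}=0$. Uniqueness then fails only in case (i). Likewise, case (v) forces $\mR$ to be singular, hence $r=N$.
\end{rem}

\begin{rem}
For a tight splitting, \eqref{eq:id} shows that $\mu\vx$ minimizes $\|\vw\|_{\mR}^{2}-\mu(g(\vw)-1)$ over $\mathbb{C}^{N}$. Thus $\mu$ is a Lagrange multiplier, and a tight splitting is a rescaled KKT point. The proof is shorter because it never has to show that an arbitrary optimum is a KKT point, nor to list all such points.
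\end{rem}

\section{Insight into the Solution: The Lower Threshold\label{sec:insight}}

The vector $\vz$ costs no power, and its worst-case gain is
\begin{equation}
g(\vz)=\sqrt{\tau_{0}}\,(\sqrt{\tau_{0}}-\varepsilon).
\label{eq:gz}
\end{equation}
For $\varepsilon^{2}<\tau_{0}$ this gain is positive, so a multiple of $\vz$ meets the constraint for free. At $\varepsilon^{2}=\tau_{0}$ it is zero, but adding a large multiple of $\vz$ to a beamformer still draws the worst mismatch onto the coordinates in $\Iz$. In the limit the remaining coordinates face no mismatch. This explains why the infimum in case (v) is the non-robust MVDR power of those coordinates, and why no finite vector reaches it.

\begin{example}
Take $\mR=\Diag(0,1,1)$, $\mA=\Diag(1,1,0)$, and $\va=[2,1,1]^{\Tr}$. Both matrices are singular, so neither regime of \cite{zhao} applies. With $\mT=\mI$ we have $\tau_{0}=4$ and $\tau_{r}=5$, and Theorem~\ref{thm:closed} gives
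\[
p^{\star}=\begin{cases}
0, & 0<\varepsilon<2,\\
\big[1+(1-\sqrt{\varepsilon^{2}-4})^{2}\big]^{-1}, & 2\leq\varepsilon<\sqrt{5},\\
1, & \varepsilon\geq\sqrt{5}.
\end{cases}
\]
The value jumps from $0$ to $1/2$ at $\varepsilon=2$, the only radius at which it is not attained.
\end{example}

\section{Conclusion\label{sec:conclusion}}

Both theorems of \cite{zhao} follow from the completed square \eqref{eq:id}. The corrected steering vector of the reconstruction-based method gives one splitting, which proves the equivalence. Diagonal loading and its two limits give the others, which prove the closed-form solution. The terms that must vanish in \eqref{eq:id} decide uniqueness and attainment, even when $\mR$ and $\mA$ are both rank deficient.

\appendices

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

By \eqref{eq:split}, $\re[\vw^{\He}(2\mR\vx)]=g(\vw)+\Delta(\vw)$. Since $\mu^{2}\|\vx\|_{\mR}^{2}=\mu/2$, expanding the square gives
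\[
\|\vw-\mu\vx\|_{\mR}^{2}=\|\vw\|_{\mR}^{2}-\mu\big(g(\vw)+\Delta(\vw)\big)+\mu/2,
\]
which is \eqref{eq:id}. For feasible $\vw$ the last three terms of \eqref{eq:id} are nonnegative. This gives the bound and, as $\mR\succeq\zero$, the conditions \eqref{eq:eq}.

If $\Delta(\vx)=0$, then $\vq^{\He}\mA\vx=\varepsilon\|\mA\vx\|$ by \eqref{eq:cs}. So $\vx^{\He}\va=1/\mu+\varepsilon\|\mA\vx\|$ is real and $g(\mu\vx)=1$. Thus $\mu\vx$ is feasible, and its power is $\mu/2$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

\emph{The feasible set.} The vectors that satisfy the equality in \eqref{eq:rec} are $\vs=\vf-\mF\vq$ with $\vq\in\mathbb{C}^{N-1}$. From \eqref{eq:par}, $\mF^{\He}\mR\mF=\mI$ and $\mF^{\He}\mR\vf=\zero$, so $\|\vs\|_{\mR}^{2}=\|\vf\|_{\mR}^{2}+\|\vq\|^{2}$. The point $\va_{0}$ corresponds to $\vq=-\bar{\mR}^{-1/2}\bar{\va}$, whose norm is $\varepsilon$. The inequality in \eqref{eq:rec} therefore reads $\|\vq\|\leq\varepsilon$.

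\emph{The solution.} Write $\vs^{\star}=\vf-\mF\vq$ and put $\vx=\mR^{-1}\vs^{\star}/2$. Then $(\vx,\vq)$ is a splitting with $\mu=2/\gamma$ and $\mu\vx=\wrec$. It is tight if $\mA\vx=\zero$. Otherwise, move $\vq$ along the segment towards $\vq'=\varepsilon\mA\vx/\|\mA\vx\|$, which stays in the ball. The objective of \eqref{eq:rec} has initial derivative
\[
-4\,\re[(\vq'-\vq)^{\He}\mA\vx]=-4\Delta(\vx).
\]
This cannot be negative at a minimizer, so again $\Delta(\vx)=0$. By Lemma~\ref{lem:split}, $\wrec$ solves \eqref{eq:wc} and $p^{\star}=1/\gamma$. It is the only solution by \eqref{eq:eq}, because $\mR$ is invertible.

\emph{The dual.} Minimizing $\vs^{\He}\mR^{-1}\vs+\re[\vy^{\He}(\vf-\mF\vq-\vs)]$ over all $\vs$ and all $\|\vq\|\leq\varepsilon$ gives the dual function $D(\vy)=g(\vy)-\|\vy\|_{\mR}^{2}/4$. With $\mu=2/\gamma$, identity \eqref{eq:id} reads
\[
D(2\gamma\vw)=\gamma-\gamma^{2}\|\vw-\wrec\|_{\mR}^{2}-2\gamma\Delta(\vw).
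\]
The right side is at most $\gamma$, with equality exactly at $\vw=\wrec$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:diag}}\label{app:diag}

Let $\mW=(\mR+\mA^{\He}\mA)^{-1/2}$. Choose a unitary $\mU$ such that $(\mW\mU)^{\He}\mA^{\He}\mA(\mW\mU)=\Diag(\vd)$, with the $r$ positive eigenvalues first. Then $(\mW\mU)^{\He}\mR(\mW\mU)=\mI-\Diag(\vd)$ is diagonal too. Dividing the $n$th column of $\mW\mU$ by $\sqrt{d_{n}}$ for each $n\leq r$ gives $\mT$. The last claim holds because \eqref{eq:diag} implies $\mL\succeq\zero$ and $\mL+\mP\succ\zero$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

Since $\tau_{0}\leq\tau_{r}$, the five cases are exclusive and exhaustive. In cases (ii) and (v) we have $\tau_{0}<\tau_{r}$, so we may fix an index $m\leq r$ with $\lambda_{m}c_{m}>0$.

\emph{Case (i).} The number $\vz^{\He}\vb=\tau_{0}$ is real, and $g(\vz)>0$ by \eqref{eq:gz}. So $\vz/g(\vz)$ is feasible with zero power. The optimal vectors are therefore the feasible ones of zero power, that is, those supported on $\Iz$. For $\vu\geq\zero$ supported on $\Iz$, the vector $\vv=\vu\odot\exp(j\arg\vb)$ has $\vv^{\He}\vb=\vc^{\Tr}\vu$ and $\|\mP\vv\|=\|\vu\|$. This gives the stated family, which contains $\vz/g(\vz)$.

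\emph{Case (ii).} Every term of $\phi$ is continuous and nondecreasing, and the $m$th is strictly increasing. Also $\phi(0^{+})=\tau_{0}$ and $\phi(\infty)=\tau_{r}$. Hence $\phi(k)=\varepsilon^{2}$ has exactly one root $k>0$. For this $k$, the pair \eqref{eq:sk} has $\|\vq\|=\varepsilon$ and $\lambda_{m}x_{m}\neq0$, so it is a splitting. It is tight because $\vq=k\mP\vx$. Lemma~\ref{lem:split} gives the claim, with \eqref{eq:mu} equal to the $\mu$ of \eqref{eq:muk}.

\emph{Case (iii).} The pair \eqref{eq:sinf} has $\|\vq\|\leq\varepsilon$ and $2\mL\vx=\vb-\mP\vb\neq\zero$, so it is a splitting. It is tight because $\mP\vx=\zero$. Lemma~\ref{lem:split} gives the claim.

\emph{Case (iv).} Since $\vb=\mP\vb$, the Cauchy--Schwarz inequality gives $g(\vv)\leq(\sqrt{\tau_{r}}-\varepsilon)\|\mP\vv\|\leq0$ for every $\vv$.

\emph{Case (v).} The pair \eqref{eq:s0} has $\|\vq\|=\varepsilon$ and $\lambda_{m}x_{m}\neq0$, so it is a splitting. By Lemma~\ref{lem:split}, every feasible $\vv$ has power at least $\mu/2=1/(\vb^{\He}\mL^{\dagger}\vb)$. Equality would give $v_{m}=\mu x_{m}\neq0$ and $\Delta(\vv)=0$ by \eqref{eq:eq}. Then \eqref{eq:cs} would give $q_{m}\neq0$, whereas $q_{m}=z_{m}=0$. So the bound is not attained.

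For each $k>0$, case (ii) applies with the larger radius $\sqrt{\phi(k)}>\varepsilon$, and its solution remains feasible for the radius $\varepsilon$. As $k\to0$, the right side of \eqref{eq:muk} tends to $\vb^{\He}\mL^{\dagger}\vb/2$. The powers of these feasible points thus tend to the bound.

\emph{Uniqueness.} Suppose that $\varepsilon^{2}\leq\tau_{0}$ and $\vv$ is optimal. Then $\vz\neq\zero$, $\mL\vz=\zero$, and $\vz^{\He}\vb$ is real. The triangle inequality and \eqref{eq:gz} give $g(\vv+\vz)\geq g(\vv)+g(\vz)\geq1$. So $\vv+\vz$ is a second optimal solution.

Suppose instead that $\varepsilon^{2}>\tau_{0}$ and $\vv\neq\vv'$ are both optimal. We are in case (ii) or (iii), so both satisfy \eqref{eq:eq} for a tight splitting $(\vx,\vq)$. Their difference is then supported on $\Iz$, and so it equals $\mP\vv-\mP\vv'$. By \eqref{eq:cs}, $\mP\vv$ and $\mP\vv'$ are multiples of $\vq$, and $\|\vq\|=\varepsilon$ because they are not both zero. Hence $\vv-\vv'$ is a nonzero multiple of $\vq$, and $\vq$ is supported on $\Iz$. On that set, $\vb=2\mL\vx+\mP\vq$ reads $q_{n}=b_{n}$. Thus $\vq=\vz$ and $\varepsilon^{2}=\tau_{0}$, a contradiction. \hfill\IEEEQED

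\end{document}
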